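# Multi-robot motion planning with rotations is PSPACE-hard for every cusp-free piecewise $C^2$ shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *multi-robot motion planning* problem asks whether a group of robots can travel from one configuration to another without collisions. Known hardness proofs are each tailored to a particular shape of robot. We fix an arbitrary planar shape, convex or not, bounded by a simple closed piecewise $C^2$ curve without cusps. The robots are congruent copies of this shape, and they translate and rotate in a polygonal domain with holes. We prove that the problem is PSPACE-hard for every such shape, for labeled and for unlabeled robots. This holds even if solvable instances are promised to have a solution with constant clearance.

## 1 Introduction

Given robots in a polygonal domain and a set of target placements, can the robots reach the targets without hitting the obstacles or each other? In the *labeled* version of this question every robot has its own target. In the *unlabeled* version any robot may take any target. The $k$-*color* version of Solovey and Halperin [14] lies between the two. A fleet usually consists of identical robots, so each shape of robot defines its own computational problem.

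Brocken, van der Heijden, Kostitsyna, Lo-Wong, and Surtel [5] proved PSPACE-hardness for discs of two sizes. Observing how much more was known for rectangles than for discs, they suggested that the complexity may depend strongly on the shape. We study this question in the classical piano movers' model, where robots both translate and rotate. Among polygonal obstacles, we show that no cusp-free piecewise $C^2$ shape makes the problem easy.

**Related work.** Efficient algorithms are known for unlabeled unit discs whose start and target positions are sufficiently separated [3, 4, 7].

On the negative side, Hopcroft, Schwartz, and Sharir [10] proved PSPACE-hardness for rectangles of many sizes, and Spirakis and Yap [16] proved NP-hardness for discs of several sizes. Building on work of Flake and Baum [8], Hearn and Demaine [9] introduced Nondeterministic Constraint Logic (NCL) and applied it to sliding $1\times2$ blocks. NCL also underlies the results for translating unit squares [15] and for discs of two sizes [5].

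The closest earlier work is by Abrahamsen et al. [1]. They prove PSPACE-hardness for unit discs in a polygon with holes, and for axis-parallel translating unit squares in a simple polygon. Yamada, van der Zanden, and Uehara [19] prove PSPACE-completeness for a puzzle in which discs and lunes rotate about fixed centers. All these reductions rely on the particular pieces they use. We know of no earlier hardness result for congruent rotating triangles, for ellipses, or for an arbitrarily prescribed polygon.

We borrow the language of twists and wrenches, and the use of positively spanning contacts, from the theory of grasping [11, 12]. Second-order effects of contact curvature are studied there as well [13]. Encoding values by tiny displacements of pieces that push each other is familiar from the hardness of packing [2], where the reduction designs its own pieces.

**Contribution.** Let $K$ be any region bounded by a simple closed piecewise $C^2$ curve without cusps. We prove that motion planning for translating and rotating copies of $K$ is PSPACE-hard in a rectangle with triangular holes. This covers every simple polygon and every ellipse, as well as half-discs and Reuleaux triangles. For a disc it recovers the disc theorem of [1]. The hardness survives a constant clearance that depends only on $K$. If $K$ is also semi-algebraic over $\mathbb Q$, the problem is PSPACE-complete.

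As in [5], we need chains of robots that force intermediate positions towards terminal ones. Since we cannot choose the shape, we obtain this effect from a feature that every shape has, its diameter. If both ends of the diameter are sharp, we use the two ways in which two tips can pass each other. Otherwise we use curvature, and the maximality of the diameter ensures that rotation cannot cancel its effect.

Section 2 states the problem and reviews our tools. Section 3.1 describes the gadgets, Section 3.2 proves them correct, and Section 3.3 completes the reduction.

## 2 Problem statement and preliminaries

A *shape* is a compact region bounded by a simple closed curve that consists of finitely many regular arcs, each $C^2$ up to its endpoints, with all interior angles in $(0,2\pi)$. We fix a shape $K$, which is not part of the input.

A *placement* is the image of $K$ under an orientation-preserving rigid motion. In the input it is given by a rational rotation matrix and a rational translation. A set of placements is a *valid configuration* in a polygonal domain $P$ if they lie in $P$ and have disjoint interiors. A *schedule* is a continuous rigid motion of all robots through valid configurations. Following [5, 15], we consider two variants of the robot motion planning problem $K$-RMP.

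- **Multi-to-multi $K$-RMP.** Given $P$ and valid configurations $S$ and $T$, decide whether a schedule leads from $S$ to $T$.
- **Multi-to-single $K$-RMP.** Given $P$, a valid configuration $S$, and one placement, decide whether a schedule starting at $S$ brings some robot to that placement.

A schedule has *clearance* $\eta$ if the robots stay at distance at least $\eta$ from each other and from the obstacles. In an *$\eta$-loose schedule*, a robot may overlap another robot or an obstacle, provided that the overlap contains no disc of radius $\eta$.

### 2.1 Nondeterministic constraint logic

A *constraint graph* is a cubic graph with edge weights $1$ and $2$. The weights at each node are $1,1,2$ (an AND node) or $2,2,2$ (an OR node). A *valid state* is an orientation in which the incoming edges of every node have total weight at least $2$. A *flip* reverses one edge and must lead to a valid state.

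The *state-to-state* problem asks whether two valid states are connected by flips. The *state-to-edge* problem asks whether flips starting from a given valid state can reverse a given edge.

**Theorem 1** ([9]; see also [18, Theorems 9 and 10]). *State-to-state and state-to-edge are PSPACE-complete on planar constraint graphs.*

### 2.2 Twists, wrenches, and the diameter

Every robot will stay close to a *home* placement. Displacements are measured in units of a small constant $\delta>0$. The *twist* $p=(x,y,\omega)$ denotes rotation by $\delta\omega$ about the origin followed by translation by $\delta(x,y)$, in the robot's home coordinates. It displaces a point $z$ by $\delta p(z)+O(\delta^2)$, where $p(z)=(x,y)+\omega z^\perp$. If $K$ is a disc, we put the origin at its center and drop $\omega$ throughout.

The *wrench* of a point $z$ and a vector $n$ is the linear functional $p\mapsto n\cdot p(z)$. Its *line* is $z+\mathbb Rn$. A wrench vanishes on the rotations about a point exactly when its line contains that point.

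Two pieces of the boundary leave each point $z\in\partial K$. We call them the *flanks* at $z$. Each has a limiting outer normal at $z$, and hence a *flank wrench*. Let $W$ be the set of positive multiples of flank wrenches at all boundary points. If the angle at $z$ is at most $\pi$, the flank normals span the normal cone $N(z)$, which is polar to the tangent cone of $K$ at $z$.

**Lemma 2.** *For every twist $p\neq0$, some $w\in W$ satisfies $w(p)>0$.*

*Proof.* By the divergence theorem, $\oint n\cdot p(z)\,ds=0$. If the integrand is never positive, it vanishes identically. Then all boundary arcs lie on parallel lines or on concentric circles. For a simple closed curve this means that $K$ is a disc and $p$ is a rotation about its center, which we have excluded. ∎

A *cage* is a nonempty bounded polytope of twists defined by finitely many inequalities $w\le c$ with $w\in W$. By Lemma 2 and compactness, every bounded set lies in the interior of a cage.

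Fix points $a,b\in K$ at maximum distance $d$, called the *tips*. The line through them is the *axis*. We draw it horizontally through the origin, with $a$ on the left. The shape lies between the vertical lines through the tips and meets these lines only at the tips. Let $X_b(p)=x$ and $X_a(p)=-x$ be the two outward *axial* wrenches.

A flank at a tip is *round* if it is perpendicular to the axis. It then lies in the disc of radius $d$ about the other tip, so its radius of curvature at the tip belongs to $(0,d]$. A tip is *round* if it has a round flank, and *sharp* otherwise. For each tip $e$ we write
$$X_e=w_e^++w_e^- .$$
At a sharp tip the axial direction is interior to $N(e)$, and $w_e^\pm$ are positive multiples of the two flank wrenches. At a round tip we set $w_e^+=X_e$ and $w_e^-=0$.

We distinguish two cases. In the *sharp case* both tips are sharp. In the *round case* at least one tip is round, and we name the tips so that $b$ is round.

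## 3 From NCL to $K$-RMP

We represent each edge of a constraint graph by a long row of robots that touch tip to tip. The row must protrude at one of its ends at least, and the edge is directed away from an end that protrudes. At each node, three rows press on one central robot, which cannot make room for too many of them. Small triangular obstacles keep every robot near its home.

### 3.1 Gadgets

**Contacts.** Two bodies *enforce* a condition on their twists with accuracy $\varepsilon$ if they are disjoint whenever the condition holds, and their interiors overlap whenever it fails by at least $\varepsilon$. A disjunction fails by $\varepsilon$ if both of its inequalities do.

**Lemma 3.** *Let two shapes at home meet in a single point $z$, at which both have angle at most $\pi$. Let $n^+,n^-$ span the extreme rays of $M=N_1(z)\cap(-N_2(z))$. Fix a bounded set of twists, an accuracy $\varepsilon>0$, and constants $c^\pm$. If $M$ is a ray, take $n^+=n^-$ and $c^+=c^-$. Then there is a vector $s$ such that, for all small $\delta$, after the second home is shifted by $\delta s$, the bodies enforce*
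$$n^+\cdot\Delta\le c^+\quad\text{or}\quad n^-\cdot\Delta\le c^-,\qquad\text{where }\Delta=p_1(z)-p_2(z).$$

Making one constant very negative leaves a single inequality $w(p_1)+w'(p_2)\le c$. We call this a *linear contact*. Its normal may be either extreme ray of $M$. In particular, a robot and its image under a half-turn about a tip $e$ can enforce
$$w_e^+(p_1)+w_e^+(p_2)\le c .$$
We call this contact a *joint*.

**Pins.** A *pin* is a small triangular obstacle with a vertex next to a robot.

**Lemma 4.** *Let a robot at home meet the other robots in finitely many points, let $Q$ be a cage, and let $\varepsilon>0$. For all small $\delta$, there are pins that are disjoint from the robot when its twist lies in $Q$, and that overlap its interior when its twist is at distance exactly $\varepsilon$ from $Q$. They are disjoint from each other and from the other robots, for any prescribed bounded sets of twists.*

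A configuration of caged robots is *free* if every twist lies in its cage and the robots are pairwise disjoint. It is *confined* if every twist is within $\varepsilon$ of its cage and the robots have disjoint interiors. Our intended motions are free. Every schedule that starts in a free configuration remains confined.

**Circuits and rods.** Nonzero wrenches $w_1,\dots,w_j$ form a *circuit* if $w_1+\dots+w_j=0$ and, up to scaling, this is their only linear relation. Call some of them *ports*, and suppose that the others lie in $W$. We give the robot a large cage, intersected with $w_i\le0$ for every wrench that is not a port. This has two consequences:

1. On the cage, the port values have a nonnegative sum.
2. Within any prescribed bounded range, all port values with sum zero are attained in the cage, by a twist that depends linearly on them.

For the second property, note that $p\mapsto(w_1(p),\dots,w_j(p))$ maps onto the vectors with sum zero, and take a linear right inverse.

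A *rod* is a robot with one port at each tip. At a round tip $e$ the port is $X_e$. At a sharp tip the port may have any normal in $N(e)$: we scale it so that $X_e$ is the port plus a nonnegative multiple of a flank wrench on the other side of the axial direction. The nonzero terms of $X_a+X_b=0$ then form a circuit, because a wrench whose line contains both tips is axial. Thus, when one port of a rod is pushed in, the other comes out by at least as much.

**Amplifiers.** A *row* is a sequence of robots that meet tip to tip. Each home arises from the previous one by a translation of length $d$ along the axis, or by a half-turn about the common tip, followed by a shift of size $O(\delta)$.

An *amplifier* is a row of caged robots with two port values. The first robot has free tip $a$, and $u$ is its value of $w_a^+$. The last robot has some free tip $e$, and $v$ is an increasing affine function of its value of $w_e^+$. The following lemma is the core of the reduction.

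**Lemma 5.** *For every $\theta\in(0,1/4)$ there is a $\gamma>0$ such that, for all small $\varepsilon$ and then all small $\delta$, there is an amplifier with these properties.*

1. *Every confined configuration satisfies $\max(u,v)\ge1-\theta$ or $u+v\ge1+\gamma$.*
2. *There is a free motion from $(u,v)=(1,0)$ to $(u,v)=(0,1)$ during which $u,v\le1$.*

*The cages and the port functions do not depend on $\delta$, although the number of robots may.*

**Cables.** A *cable* consists of an even number of amplifiers, at least $2/\gamma+3$. Each is a half-turned copy of the previous one. The joints between them alternately enforce $v+v'\le1$ and $u+u'\le1$, so that both ends of the cable are $u$-ports.

**Lemma 6.** *In a confined configuration of a cable, at least one end has value at least $1-\theta$. The cable has two free rest configurations, with end values $(1,0)$ and $(0,1)$. They are joined by a free motion in which both end values are at most $1$.*

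**AND and OR gadgets.** Both types of node use the same arrangement of robots. An *arm* is a one-way infinite row without shifts. Its *leading tip* is the free tip of its first robot.

**Lemma 7.** *There are a copy $J$ of $K$ and three arms with the following properties, whichever translations and half-turns are used along the arms.*

1. *The arms have distinct directions and are at positive distance from one another. Each meets $J$ only at its leading tip.*
2. *There are linear contacts at these tips whose wrenches $w_1,w_2,w_3$ on $J$, suitably scaled and together with at most one wrench from $W$, form a circuit. At a round leading tip the contact normal is axial.*

We cage $J$ with ports $w_1,w_2,w_3$. Each arm starts with one rod, or with two half-turned rods if its leading tip is $a$. In the latter case their joint has constant $c=0$. The outer end is therefore always a tip $a$.

In arm $i$, let $r_i$ be the value of the outer port $w_a^+$, and let $f_i$ be the value of the port facing $J$. The rods give $f_i\ge-r_i$, and equality can be attained. The contact with $J$ bounds $w_i+k_if_i$ from above, where $k_i>0$ is determined by the scaling of the wrenches.

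Let $g_i\in\{1,2\}$ be the weight of the $i$-th edge at the node. Put $\zeta=\frac12\min_i k_i$ and $\ell_i=\zeta g_i/k_i\le1$. We attach a cable with end value $u_i$ to arm $i$ and impose
$$w_i+k_if_i\le-\tfrac23\zeta,\qquad r_i\le\ell_i,\qquad r_i+u_i\le1. \tag{1}$$
The first inequality is the contact with $J$. The second is added to the cage of the outer rod, and the third is a joint. Finally, we fix a positive $\theta<\zeta/(6\max_i k_i)$.

**Lemma 8.** *For small $\varepsilon$ and $\delta$, the node gadget has these properties.*

1. *In a confined configuration, the edges with $u_i<1-\theta$ have total weight at least $2$.*
2. *For each set $I$ of edges of total weight at least $2$, there is a rest configuration that is free whenever $u_i=0$ for $i\in I$ and $u_i\le1$ otherwise. For two such sets $I\subseteq I'$, the rest configurations are joined by a motion that is free under the conditions for $I'$.*

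These gadgets yield our main results, which we prove in Section 3.3.

**Theorem 9.** *Let $K$ be bounded by a simple closed piecewise $C^2$ curve without cusps. For copies of $K$ that translate and rotate in a rectangle with triangular holes, multi-to-multi and multi-to-single $K$-RMP are PSPACE-hard. Moreover, for some $\eta=\eta(K)>0$, it is PSPACE-hard to distinguish instances that have a schedule with clearance $\eta$ from instances that have no $\eta$-loose schedule. The same holds for labeled and for $k$-colored robots.*

**Corollary 10.** *If, in addition, $K$ is semi-algebraic over $\mathbb Q$, then both variants of $K$-RMP are PSPACE-complete.*

### 3.2 Correctness of the gadgets

**Properties of contacts and pins.**

*Proof of Lemma 3.* Choose $s$ with $n^\pm\cdot s=c^\pm+\varepsilon/2$, and put $\Delta'=\Delta-s$. Relative to the second body, points of the first body within distance $r$ of $z$ move by $\delta(\Delta'+O(r+\delta))$.

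Suppose that the condition fails by $\varepsilon$, so that $n^\pm\cdot\Delta'\ge\varepsilon/2$. Let $T_1,T_2$ be the tangent cones at $z$. The cone $T_2-T_1$ is dual to $M$, so it contains $\Delta'$ in its interior. Hence $T_1+\Delta'$ and $T_2$ have a common interior point. Magnified by $1/\delta$ about $z$, the bodies converge to these two cones. They therefore overlap for small $\delta$, uniformly in the twists by compactness.

Suppose that the condition holds, so that $n\cdot\Delta'\le-\varepsilon/2$ for some $n\in\{n^+,n^-\}$. Regard $n$ as pointing up. Near $z$, the bodies at home are weakly separated by a graph whose slope tends to zero at $z$. To construct it on either side of $z$, take a flank of one of the bodies that is tangent to the horizontal ray on that side. If there is no such flank, take the ray itself.

Consequently, for any $\lambda>0$ and small $r$, points $z_1,z_2$ of the two bodies within distance $r$ of $z$ satisfy
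$$n\cdot(z_2-z_1)\ge-\lambda|z_2-z_1| .$$
A collision near $z$ requires $z_2-z_1=\delta(\Delta'+O(r+\delta))$, which is impossible for small $\lambda$, $r$, and $\delta$. Away from $z$ the bodies are at positive distance. ∎

*Proof of Lemma 4.* Write $Q=\{w_j\le c_j\}$. By compactness, there is an $\varepsilon'>0$ such that every twist at distance $\varepsilon$ from $Q$ violates some inequality by at least $3\varepsilon'$. On the $\varepsilon$-neighborhood of $Q$, approximate each $w_j$ to within $\varepsilon'$ by a wrench $\tilde w_j$ at a smooth boundary point. Choose these points distinct, and different from the contacts with other robots.

At each chosen point, put a vertex of a triangle that is symmetric about the outer normal. Make the triangle small enough to meet nothing else. By Lemma 3, after a shift it enforces $\tilde w_j\le c_j+\varepsilon'$ with accuracy $\varepsilon'$. The sizes of the triangles do not depend on $\delta$, so for small $\delta$ they stay clear of all other bodies. ∎

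**Correctness of amplifiers: the sharp case.** Here $w_a^+,w_a^-,w_b^+,w_b^-$ form a circuit that spans all wrenches. We use the following modification twice. Replace $w_a^-$ by a nearby wrench $\tilde w\in W$ at a smooth point $z\neq a$ of the same flank. Since $z-a$ is almost tangent to the flank, the line of $\tilde w$ misses $a$. By continuity there is still, up to scaling, a unique relation
$$\lambda w_a^++\mu\tilde w+\alpha w_b^++\beta w_b^-=0,\qquad\lambda,\mu,\alpha,\beta>0. \tag{2}$$

*Proof of Lemma 5 in the sharp case.* We have $\alpha\ne\beta$, since otherwise (2) would make $\tilde w$ vanish on the rotations about $a$. Name the flanks at $b$ so that $\kappa=\sqrt{\beta/\alpha}>1$.

The amplifier consists of two robots, with twists $p$ and $p'$, related by a half-turn about $b$. The first has a large cage intersected with $w_a^-\le0$ and $w_b^\pm\le0$. The second has a large cage intersected with $\tilde w\le0$ and $w_b^\pm\le0$. The nonnegative quantities $A^\pm=-w_b^\pm(p)$ and $B^\pm=-w_b^\pm(p')$ measure how far the two tips retreat. By Lemma 3, their contact can enforce
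$$A^-+B^-\ge1\quad\text{or}\quad A^++B^+\ge\kappa .$$
Put $u=w_a^+(p)$ and $v=\lambda w_a^+(p')/(\alpha\kappa)$. On the cages, the two circuit relations give
$$u\ge A^++A^-,\qquad v\ge B^+/\kappa+\kappa B^-,$$
with equality when $w_a^-(p)=\tilde w(p')=0$.

Thus a confined configuration satisfies $u+v/\kappa\ge1-O(\varepsilon)$ or $u/\kappa+v\ge1-O(\varepsilon)$. Suppose that $u,v<1-\theta$. The first alternative gives $u+v\ge1+(\kappa-1)(1-u)-O(\varepsilon)$, and the second is symmetric. This proves the first property with $\gamma=(\kappa-1)\theta/2$.

For the second property, keep $w_a^-(p)=\tilde w(p')=A^+=B^-=0$. Start with $A^-=1$ and $B^+=0$. First raise $B^+$ to $\kappa$, and then lower $A^-$ to $0$. The motion is free, and $(u,v)$ moves from $(1,0)$ through $(1,1)$ to $(0,1)$. ∎

**Correctness of amplifiers: the round case.** Each tip has an upper and a lower flank, according to whether the outer normals near the tip point up or down. The *radius* of such a flank is its radius of curvature at the tip if it is round, and $0$ otherwise. As a boundary point approaches the tip along the flank, its normal line meets the axis at a point whose distance from the tip tends to this radius.

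Pair each upper flank with the lower flank at the other tip. Suppose that the radii of a pair have sum $\rho$. When the axial direction is tilted by a small angle $\varphi$ towards that pair, the width of $K$ in the tilted direction is
$$(d-\rho)\cos\varphi+\rho+o(\varphi^2).$$
No width exceeds the diameter, so $\rho\le d$.

By reflecting the picture, assume that the upper flank at $b$ is round, and that its pair has sum $d$ if either pair does. Let $\rho_b>0$ be its radius, and let $\rho_a$ be the radius of the lower flank at $a$. Put
$$\rho=\rho_a+\rho_b,\qquad m=d-\rho\ge0 .$$
Place the origin at $a+(\rho_a,0)$. Let $D_a$ be the disc of radius $\rho_a$ about the origin, and let $D_b$ be the disc of radius $\rho_b$ about $(m,0)$.

Consider two robots whose homes differ by the translation $(d,C\delta)$. For twists $p=(x,y,\omega)$ and $p'=(x',y',\omega')$, define their *relief* by
$$R(p,p')=\frac{m\omega^2}{2}+\frac{(C+y'-y-m\omega)^2}{2\rho}.$$
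It measures the axial room gained by rotating and by moving sideways.

**Lemma 11.** *Fix a bounded set of twists, a sufficiently large $C$, and $\varepsilon>0$. For all small $\delta$, the two robots are disjoint if $x'-x+\delta R(p,p')\ge\varepsilon\delta$. Their interiors overlap if $x'-x+\delta R(p,p')\le-\varepsilon\delta$.*

*Proof.* The vector from the center of the first robot's $D_b$ to the center of the second robot's $D_a$ is
$$\bigl(\rho+\delta(x'-x)+m(1-\cos\delta\omega),\ \ \delta(C+y'-y)-m\sin\delta\omega\bigr).$$
Its length is $\rho+\delta(x'-x+\delta R)+O(\delta^3)$. For large $C$, it makes a positive angle of order $\delta$ with the axis of each robot. Along this direction, the extents of the robots towards each other agree with those of the two discs up to $o(\delta^2)$. Under the first hypothesis, a line therefore separates the robots strictly.

Under the second hypothesis, let $z$ be the point of the second robot's $D_a$ closest to the center of $D_b$. It lies within $o(\delta^2)$ of the second robot, and at depth at least $\varepsilon\delta^2/2$ inside $D_b$. Its depth is $O(\delta)$, and its height above the first robot's axis is $C\delta\rho_b/\rho+O(\delta)$, with constants independent of $C$.

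The angle at $b$ is positive. Hence, for large $C$, the first robot agrees with $D_b$ up to $o(\delta^2)$ at this height and down to this depth. It contains the disc of radius $\varepsilon\delta^2/4$ about $z$, so the interiors overlap. ∎

Our amplifier will be a long row of such robots, all with the same cage $Q$. Let $Q_x$ be the slice of $Q$ with first coordinate $x$, and put
$$G_N(x)=\max_{p_1,\dots,p_N\in Q_x}\ \sum_{i=1}^{N-1}R(p_i,p_{i+1}).$$
Since $R$ is bounded, $G_{N+N'}=G_N+G_{N'}+O(1)$. Hence $G_N=NG+O(1)$, uniformly in $x$, for some function $G$. Thus $G(x)$ is the largest possible relief per robot. The slices of a polytope are Lipschitz in $x$ with respect to Hausdorff distance, so $G$ is continuous.

**Lemma 12.** *One can choose $Q$, a constant $C$ to which Lemma 11 applies on a neighborhood of $Q$, and $c>0$, such that $[0,1]$ is interior to the $x$-range of $Q$ and*
$$G(\xi)\le(1-\xi)G(0)+\xi G(1)-c\,\xi(1-\xi)\qquad(0\le\xi\le1). \tag{3}$$

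*Proof.* We first make $G$ nonconstant. Start with a cage $Q^0$ that has the zero twist in its interior. Wrenches with an upward or a downward normal can be scaled to
$$w=qx+y+t\omega,\qquad w'=q'x-y-t'\omega,$$
respectively, where their lines meet the axis at $(t,0)$ and $(t',0)$. Along the upper flank at $b$, we have $q\to\infty$ and $t\to m$ as the point approaches $b$.

*Case $m=0$.* The terms of $\sum R$ that are linear in $y$ telescope. The quadratic terms are maximized by alternating between the extreme values of $y$. Hence
$$G(x)=\frac{C^2+Y(x)^2}{2\rho},$$
where $Y(x)$ is the length of the $y$-range of $Q_x$. Take $Q=Q^0\cap\{w\le0\}$, with $w$ on the upper flank close to $b$. At $x=-1/\sqrt q$ the new inequality is redundant, so the $y$-range tends to that of $Q^0_0$. At $x=0$ it forces $y\le o(1)$, which removes a fixed part of that range. So $G$ is nonconstant.

*Case $m>0$.* We choose $w,w'\in W$ with $t<t'$ and $q+q'\ne0$ as follows.

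- If the lower flank at $b$ is not round, take its flank wrench as $w'$, so that $t'=m+\rho_b$. Take $w$ on the upper flank close to $b$.
- If it is round, take $w$ on the upper flank close to $a$, and $w'$ on the lower flank close to $b$. By our normalization, the radii of these flanks have sum less than $d$, so $t<t'$. We can make $q'$ arbitrarily large while keeping $w$ fixed.

On $Q=Q^0\cap\{w\le0,\ w'\le0\}$ we have $\omega\ge(q+q')x/(t'-t)$. For small $|x|$, equality is attained by solving $w=w'=0$. Thus $\min_{Q_x}\omega$ is nonconstant. Expanding $R$ and telescoping gives
$$G(x)=\frac{C^2}{2\rho}-\frac{Cm}{\rho}\min_{Q_x}\omega+O(1),$$
with an error bound independent of $C$. So $G$ is nonconstant for large $C$.

We now use convexity. The $x$-coordinates of the vertices of $Q$ cut its $x$-range into finitely many intervals. On each interval, the vertices of $Q_x$ are affine functions of $x$. Since $m\ge0$, the function $\sqrt{\sum R}$ is the Euclidean norm of an affine function of $(p_1,\dots,p_N)$. It is convex, and is maximized with each $p_i$ at a vertex of $Q_x$. On each interval, $\sqrt{G_N}$ is therefore a maximum of convex functions, and $\sqrt G$ is convex.

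Since $G$ is continuous and nonconstant, one of these intervals has two interior points with different values of $G$. We move them to $0$ and $1$ by translating $Q$ in the $x$-direction and scaling $Q$ and $C$ together. Lemma 11 still applies, since the translation shifts both homes equally and the scaling amounts to changing $\delta$. Squaring
$$\sqrt{G(\xi)}\le(1-\xi)\sqrt{G(0)}+\xi\sqrt{G(1)}$$
gives (3) with $c=\bigl(\sqrt{G(0)}-\sqrt{G(1)}\bigr)^2$. ∎

*Proof of Lemma 5 in the round case.* Fix $Q$ and $C$ from Lemma 12. All implicit constants below depend only on these and on $K$. Choose a small $\tau>0$, then $\varepsilon\le\tau^2$, and then a small $\delta\le\tau^2$.

The amplifier consists of a rod followed by $N=\lceil\tau/\delta\rceil$ robots with cage $Q$, whose consecutive homes differ by $(d,C\delta)$. Write $p_i=(x_i,y_i,\omega_i)$ for their twists. The rod has ports $u=w_a^+$ and $X_b$. Its round tip $b$ meets the tip $a$ of robot $1$ in a linear contact with axial normal, which enforces $X_b-x_1\le-1$. Thus $x_1\ge1-u-O(\varepsilon)$ in a confined configuration, and $x_1=1-u$ is possible in a free one.

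*The free motion.* For $j\in\{0,1\}$, take twists $p_i^*\in Q_j$ that attain $G_N(j)$. Put $x_1=j$ and
$$x_{i+1}=x_i-\delta R(p_i^*,p_{i+1}^*)+c_1\delta\tau .$$
As long as $c_1\tau\le1$, all $x_i$ are within $O(\tau)$ of $j$, with a constant independent of $c_1$. We can therefore choose $p_i\in Q_{x_i}$ within $O(\tau)$ of $p_i^*$. This changes each relief by $O(\tau)$. For a large enough constant $c_1$ we obtain
$$x_{i+1}-x_i+\delta R(p_i,p_{i+1})\ge\delta\tau, \tag{4}$$
so the configuration is free by Lemma 11. For a suitable constant $c_2$,
$$x_N\le L_j:=j-\tau G(j)+c_2\tau^2 .$$
Move the last robot within $Q$ until $x_N=L_j$. This preserves (4), since the slices are Lipschitz and $\delta$ is small. Define $v=(x_N-L_0)/(L_1-L_0)$. Configuration $j$ then has $(u,v)=(1-j,j)$.

To pass from configuration $0$ to configuration $1$, move robots $N,N-1,\dots,1$ one at a time along straight segments of twists, and move the rod last. Along each segment $x_i$ increases at rate $1-O(\tau)$, while $\delta R$ changes at rate $O(\delta)$. The left side of (4) therefore increases for the contact behind the moving robot. For the contact ahead, it decreases to its value in configuration $1$. The motion is free, and $u,v\le1$ throughout.

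*Confined configurations.* Suppose that $u<1-\theta$, and put $\xi=\min(1-u,1-\theta)\in[\theta,1-\theta]$. We claim that
$$x_N\ge\xi-\tau G(\xi)-O(\tau^2). \tag{5}$$
We have $x_1\ge\xi-O(\varepsilon)$, and Lemma 11 gives
$$x_{i+1}\ge x_i-\delta R(p_i,p_{i+1})-\varepsilon\delta .$$
Hence $x_i$ decreases by at most $c_3\tau$ along any part of the row, for a constant $c_3$. If some $x_i$ exceeds $\xi+c_3\tau$, then $x_N\ge\xi$, and (5) holds. Otherwise every twist is within $O(\tau)$ of $Q_\xi$. The total relief is then at most $G_N(\xi)+O(N\tau)$, and summing the inequalities gives (5).

Combining (5) with (3), we get
$$x_N\ge(1-\xi)L_0+\xi L_1+c\tau\xi(1-\xi)-O(\tau^2).$$
Since $L_1-L_0=1+O(\tau)$, for small $\tau$ this gives $v\ge\xi+\gamma$ with $\gamma=c\tau\theta/2$. If $\xi=1-\theta$, then $v\ge1-\theta$. Otherwise $u+v\ge1+\gamma$. ∎

**Correctness of cables.**

*Proof of Lemma 6.* The two properties in Lemma 5 are symmetric in $u$ and $v$. We may therefore write $u_j$ and $v_j$ for the left and right values of the $j$-th amplifier. Take $\varepsilon\le\min(\gamma/2,1/4)$.

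If $u_j<1-\theta$, then $v_j\ge\min(1-\theta,\,1+\gamma-u_j)$, and the joint gives
$$u_{j+1}\le\max(\theta,\,u_j-\gamma)+\varepsilon<1-\theta .$$
So if $u_1<1-\theta$, the values $u_j$ fall by at least $\gamma/2$ per step until they are at most $\theta+\varepsilon$, and they remain there. The last right value is then at least $1-\theta$.

In the rest configurations, all amplifiers have values $(0,1)$, or all have values $(1,0)$. To pass from the former to the latter, switch the amplifiers from left to right. While one switches, its own values are at most $1$ and the values facing it are $0$. All joint inequalities therefore hold. ∎

**Correctness of AND and OR gadgets.** Let $h$ be the largest distance from the axis to a point of $K$. Every arm stays within distance $h$ of its axis.

*Proof of Lemma 7 in the round case.* Let $z_1z_2z_3$ be a triangle of maximum area with vertices in $J$. By maximality, the line through $z_i$ parallel to the opposite side supports $J$. These three lines bound a triangle $T'\supseteq J$, whose sides have midpoints $z_i$.

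Let $n_i$ be the gradient of the area with respect to $z_i$, which is an outer normal of $T'$. Let $w_i$ be the wrench of $z_i$ and $n_i$. Area is invariant under rigid motions, so $w_1+w_2+w_3=0$. The normals are pairwise independent, so these wrenches form a circuit.

Start arm $i$ with its tip $b$ at $z_i$, and let it extend in direction $n_i$. It meets $J$ only at $z_i$. Since $b$ is round, its axial normal is an extreme ray of $N(b)$. Hence $n_i$ is an extreme ray of the cone $M$ of Lemma 3, and a linear contact with this normal is available.

It remains to separate the arms. The triangle $z_1z_2z_3$ has area at least $dh/2$, and each of its altitudes is shorter than $d$. Each of its sides is therefore longer than $h$, and each side of $T'$ is longer than $2h$. So each arm lies in the outward perpendicular half-strip on its side of $T'$, at positive distance from the two bounding rays. These half-strips have disjoint interiors. ∎

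*Proof of Lemma 7 in the sharp case.* Here the arms form a T. Two of them continue the axis of $J$, starting with the half-turns of $J$ about $a$ and about $b$. At either tip, both flank wrenches are available for a linear contact.

Let $z\in J$ be at distance $h$ from the axis, say above it. The third arm extends upward from $z$ and has leading tip $b$. Since $b$ is sharp, the arm lies in a cone with apex $z$ and opening angle less than $\pi$. Apart from its tip, it thus lies strictly above $J$ and the other arms, even after a small tilt.

Let $w$ be the wrench on $J$ of a linear contact with this arm. We arrange that $-w$ is not a positive multiple of any of $w_a^\pm,w_b^\pm$. First tilt the arm so that its flank normals at the tip are not parallel to any flank normal of $J$ at $a$, $b$, or $z$. Then take an extreme ray $n$ of $M$. If it comes from a flank of the arm, we are done.

Otherwise $n$ is a flank normal of $J$ at $z$, and $-n$ is interior to the normal cone of the arm's tip. Translate the arm so that its tip slides a little along this flank of $J$. Near $z$, the shape $J$ lies on one side of an almost flat graph that contains the flank, and the tip points transversally at this graph from the other side. The contact therefore remains a single point. Its line changes slightly, so the four excluded wrenches are avoided.

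Since $w_a^\pm,w_b^\pm$ form a spanning circuit, $-w$ is uniquely a nonnegative combination of them with at least one zero coefficient. By the choice of $w$, at least two coefficients are positive. There are two possibilities.

- *Positive coefficients occur at both tips.* Then $w$ and the two or three nonzero terms form a circuit. Take one term at each tip as a port. The remaining term, if any, lies in $W$.
- *Only the two coefficients at one tip, say $a$, are positive.* Then the line of $w$ contains $a$. Replace $w_a^-$ by a sufficiently close $\tilde w$ as in (2), and expand $-w$ again. By continuity, the coefficients of $w_a^+$ and $\tilde w$ stay positive. The line of $\tilde w$ misses $a$, so some coefficient at $b$ is now positive too. The resulting circuit has ports $w$, a multiple of $w_a^+$, and a flank wrench at $b$. Its fourth member is a multiple of $\tilde w$. ∎

*Proof of Lemma 8.* Sum the first inequality of (1) over $i$. Using $\sum_i w_i\ge0$ and $f_i\ge-r_i$, all up to $O(\varepsilon)$, we find
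$$\sum_i k_ir_i\ge2\zeta-O(\varepsilon).$$
Up to $O(\varepsilon)$, each term is at most $\zeta g_i$. If $u_i\ge1-\theta$, it is at most $k_i\theta<\zeta/6$. The edges with $u_i<1-\theta$ therefore have total weight at least $3/2-O(\varepsilon)$. This weight is an integer, so it is at least $2$.

For the second property, use the linear families of twists given by the circuits, in which $f_i=-r_i$ and $\sum_i w_i=0$. Impose
$$0\le r_i\le\ell_i,\qquad r_i=0\ \text{ for }i\notin I,\qquad w_i\le k_ir_i-\tfrac23\zeta .$$
These conditions define a bounded convex set, on which (1) holds for the stated values of $u_i$. The set is nonempty, as we see by taking $r_i=\ell_i$ for $i\in I$, and it grows with $I$. Choose any of its points as the rest configuration. For $I\subseteq I'$, join the two rest configurations by a segment. ∎

### 3.3 Reduction

*Proof of Theorem 9.* We fix the constants in this order: the arrangement of Lemma 7 and the numbers $k_i$, then $\theta$, then $\gamma$ and the cages, then $\varepsilon$ and the pins, and finally $\delta$. All of them depend only on $K$. The shifts in a row change its direction by $O(\delta)$. Since the three arms of a node diverge, they remain apart for small $\delta$, however long they are.

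*Stability.* The gadget lemmas rest on two kinds of facts about a pair of bodies. Over some compact set of twists, either the bodies are disjoint, or their interiors overlap. Up to congruence, only finitely many such facts concern nearby bodies. By compactness, the distances in facts of the first kind have a positive lower bound. The overlaps in facts of the second kind contain discs of a fixed positive radius.

Hence there are $\eta,\eta'>0$ with the following property. Suppose that the relative homes of nearby robots and the vertices of the pins are perturbed by at most $\eta'$. Then our free motions have clearance $2\eta$. Moreover, throughout any $\eta$-loose schedule that starts near a rest configuration, the robots stay within $\varepsilon$ of their cages and satisfy all inequalities that we used for confined configurations.

*Bending the cables.* Consecutive amplifiers in a straight cable are related by half-turns. The centers of these half-turns are equally spaced on a line. Consider a smooth curve of length $\Theta(\Lambda)$ and curvature $O(1/\Lambda)$. Divide it into an even number of equal arcs, whose length differs from that spacing by $O(1/\Lambda)$. Place one amplifier, with its pins, along the chord of each arc. The relative placements of nearby amplifiers change by $O(1/\Lambda)$. For large $\Lambda$, the bent cable therefore works as the straight one does.

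*The layout.* Given a planar constraint graph, compute a planar orthogonal drawing on a grid of polynomial size [17]. As in [5, 8, 9, 15], replace the grid points by square tiles. Our tiles have a large constant integer side $\Lambda$.

An edge tile contains a smooth curve that joins the midpoints of two sides and meets them perpendicularly. A node tile has a node gadget at its center, and three such curves lead from its arms to the appropriate sides. Any arm can be given either weight, so we can match the cyclic order of the edges. The curves are obtained by scaling fixed disjoint curves in a unit square and adjusting them by $O(1)$ to line up with the arms.

Lay a cable along every curve, with a joint between $u$-ports at each tile boundary. For large $\Lambda$ there are no unintended contacts, and each edge of the graph becomes one cable. The domain $P$ is a surrounding rectangle with the pins removed.

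A valid state determines a configuration. Each cable rests with value $1$ at the tail of its edge and $0$ at the head. Each node gadget rests as in Lemma 8, with $I$ its set of incoming edges.

There are finitely many tile types, each with finitely many rest configurations. Round their pins and placements, once and for all, to sufficiently close rational ones. Each rounded configuration is joined to the exact one by a short motion with clearance $\eta$. The reduction only copies tiles from this fixed list, so it runs in polynomial time.

*From flips to a schedule.* Consider a valid flip. The old head of the edge has in-flow at least $2$ without that edge. By Lemma 8, its gadget can move to the rest configuration for the smaller set of incoming edges. Both nodes now allow the ends of the cable to take any values up to $1$, so the cable can switch by Lemma 6. Finally, move the gadget of the new head to its new rest configuration. A sequence of flips thus yields a schedule with clearance $\eta$.

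*From a schedule to flips.* Consider an $\eta$-loose schedule. At time $t$, call an orientation of an edge *admissible* if its cable has value at least $1-\theta$ at the tail. By Lemma 6, every edge has an admissible orientation. Let $\mathcal A(t)$ be the set of states in which all orientations are admissible.

In such a state, an edge with value below $1-\theta$ at a node is directed into that node. By Lemma 8, all states in $\mathcal A(t)$ are therefore valid. They form a subcube of the cube of orientations, so they are connected by flips. By continuity, $\mathcal A(t')\subseteq\mathcal A(t)$ for all $t'$ sufficiently close to $t$. The component of the flip graph that contains $\mathcal A(t)$ is thus locally constant in $t$, and hence constant.

In the configuration of a state $\sigma$, the only admissible state is $\sigma$. A schedule between the configurations of two states therefore shows that they are connected by flips. This reduces state-to-state to multi-to-multi $K$-RMP.

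For multi-to-single $K$-RMP we reduce from state-to-edge. Take the end robot of the given edge's cable at its initial tail. The target is this robot's rest placement with value $0$. No other robot can reach that placement. When it is occupied, only the reversed orientation of the edge is admissible. Conversely, flipping the edge brings the robot there.

Finally, every robot stays in its own cage. The reduction is therefore unchanged if each robot and the target in its cage receive the same label or color. The theorem follows from Theorem 1. ∎

*Proof of Corollary 10.* Represent a placement by a translation and a point on the unit circle. Since $K$ is fixed, quantifier elimination gives formulas of constant size for the overlap of two robots, and for the intersection of a robot's interior with an edge of $P$. The configurations without such collisions form a semi-algebraic set with a description of polynomial size, and a path in this set that starts in a valid configuration stays valid.

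Reachability in such a set can be decided in polynomial space [6]. Polynomial space also suffices to try all assignments of robots to targets, and all ways of matching a robot with its target under the symmetries of $K$. For the multi-to-single variant, test whether the component of the start meets the semi-algebraic subset in which the target is occupied. ∎

**Remark.** Theorem 9 requires no computable description of $K$. The reduction stores only a finite list of rational tiles, whose existence we have proved. We do not estimate their size or the clearance $\eta$.

## 4 Conclusion

We have shown that motion planning for congruent robots that translate and rotate among polygonal obstacles is PSPACE-hard for every shape bounded by a simple closed piecewise $C^2$ curve without cusps. In this model the shape determines the gadgets and the constants, but it does not affect hardness.

Our gadgets use robots in many orientations, and their pins are holes of the domain. The theorem therefore makes no claim about robots that only translate, or about simple polygons. Our argument also does not cover a cusp at an end of the diameter, where the two flank normals are opposite. It would be interesting to know whether hardness with rotations holds for every region bounded by a Jordan curve.
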